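# TWO-SIDED ENVELOPES OF A STATE CONSTRAINT IN SMOOTH DIRECTIONS: THE THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S(x):=\max_{t\in T}\{a(t)-x(t)\}$ be the max-type function of the constraint $x(t)\ge a(t)$ on a compact connected smooth manifold $T$ of dimension $d$. Suppose that the slack $\bar x-a$ is nonnegative, $C^\infty$, not identically zero, and zero at an interior point. We ask for a $C^\infty$ direction $y$ such that $S(\bar x+\xi y)$ is $O(\xi^2)$ for both signs of $\xi$, but is not $o(\xi^2)$. Such a direction always exists if $d\le2$. For every $d\ge3$ it may fail to exist, even for a polynomial slack on a ball. The obstruction is an explicit nonnegative polynomial $U$ in three variables, with a single zero, near which every smooth square dominated by $U$ is negligible against $U$. In every dimension, some smooth direction makes $S(\bar x+\xi y)$ of order $O(\xi^2)$ but not $O(|\xi|^3)$.

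## 1. Introduction

This paper concerns the max-type function

$$S(x):=\max_{t\in T}\{a(t)-x(t)\} \tag{1.1}$$

attached to the one-sided state constraint $x(t)\ge a(t)$. Here $T$ is a compact connected $C^\infty$ manifold of dimension $d\geq 1$, possibly with boundary. It is an interval for a path that avoids an obstacle, a plane domain for a membrane, and a solid body for a temperature bound. We fix a feasible $\bar x$ and denote its slack and its contact set by

$$u:=\bar x-a\ge0,\qquad Z:=\{t\in T\,;\ u(t)=0\}.$$

Kawasaki (1997, Theorem 4.2) proved that the constraint forms an envelope whenever $\emptyset\ne Z\ne T$. His direction is $y=-2\sqrt u$, for which

$$S(\bar x+\xi y)=\max\{\xi,0\}^2\quad\text{for small }|\xi|. \tag{1.2}$$

So a maximum of affine functions acquires a curvature that is nonzero, and finite on both sides of $\bar x$. However, $\sqrt u$ is usually not differentiable even when $u$ is smooth, whereas variational problems restrict the regularity of their variations. We ask whether a smooth direction can have both properties.

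We call $y$ *two-sided* if $S(\bar x+\xi y)=O(\xi^2)$ as $\xi\to0$ through both signs. We say that the constraint *forms a two-sided envelope* in the direction $y$ if, in addition,

$$\overline S''(\bar x;y)=\limsup_{\xi\to+0}\frac{S(\bar x+\xi y)}{\xi^2}>0 .$$

The two-sided directions form the largest linear space on which $S'(\bar x;\cdot)$ vanishes and $\overline S''(\bar x;\cdot)$ is finite. The question is whether $\overline S''(\bar x;\cdot)$ can vanish on all smooth members of that space. We assume throughout that

$$u\in C^\infty(T),\qquad u\not\equiv0,\qquad u\text{ has a zero in the interior of }T. \tag{1.3}$$

The last condition excludes cases such as $u(t)=t$ on $[0,1]$, where the answer is negative for an obvious reason.

We have three results under (1.3).

- A two-sided envelope is formed in some $C^\infty$ direction, unless $Z$ is a submanifold of codimension at least three near one of its points. In particular, it is always formed when $d\le2$ (Theorem 3.4 and Corollary 3.5).
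- For every $T$ with $d\ge3$, there are a slack and an $\eta>0$ such that every two-sided $C^\infty$ direction satisfies $S(\bar x+\xi y)=O(|\xi|^{2+\eta})$ (Theorem 5.1).
- In every dimension, there is a two-sided $C^\infty$ direction for which $S(\bar x+\xi y)$ is not $O(|\xi|^3)$ (Theorem 3.7).

The envelope term goes back to Kawasaki (1988). It was developed by Páles and Zeidan (1994) and by Cominetti and Penot (1997); see Bonnans and Shapiro (2000) for its computation at nondegenerate contact sets. These works study it in a given direction.

The closest results on our question come from sums of squares. If $u=\sum v_j^2$, then one of the functions $\pm v_j$ gives a two-sided envelope (Lemma 2.1). Thus Fefferman and Phong (1978) yield $C^{1,1}$ directions in every dimension, Bony (2005) yields $C^k$ directions for each finite $k$ when $d=1$, and Bochnak and Risler (1975) treat analytic germs in the plane. Smooth functions need not be sums of smooth squares; see Bony, Broglia, Colombini and Pernazza (2006) and Korobenko and Sawyer (2021), and see Benoist (2022) for polynomials near a point. This failure does not decide our question. For instance, a positive definite sextic form need not be a sum of squares, yet it is comparable with $|t|^6$, which is one. We need a function that no dominated smooth square matches along any sequence tending to its zero. We know of no earlier example, and we construct one in Section 4.

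## 2. Two-sided directions

We write $c,C$ for positive constants that may change from line to line, and $A\asymp B$ for $cB\le A\le CB$. For $v\in C(T)$ and $y=-2v$, we put

$$s(\xi):=S(\bar x+\xi y)=\max_{t\in T}\{2\xi v(t)-u(t)\},\qquad \Theta(v):=\limsup_{u(t)\to+0}\frac{v(t)^2}{u(t)} .$$

Part (ii) below is a special case of Kawasaki (1997, Corollary 3.2).

LEMMA 2.1. *(i) The direction $y$ is two-sided if and only if $v^2\le Cu$ on $T$ for some $C$.*

*Suppose that this is the case. Then:*

*(ii) $\max\{\overline S''(\bar x;y),\overline S''(\bar x;-y)\}=\Theta(v)$.*

*(iii) If $|v|\le Cu^{1/2+\gamma}$ with $0<\gamma<1/2$, then $s(\xi)=O(|\xi|^{2/(1-2\gamma)})$.*

*(iv) If $u\to+0$ and $|v|^3/u^2\to\infty$ along a sequence, then $s(\xi)$ is not $O(|\xi|^3)$.*

PROOF. (i) If $v^2\le Cu$, then $v=0$ on $Z$, and $0\le s(\xi)\le C\xi^2$. Conversely, let $2\xi v-u\le C\xi^2$ for $|\xi|\le\xi_0$. Enlarge $C$ so that $|v|\le C\xi_0$. The choice $\xi=v(t)/C$ gives $v(t)^2\le Cu(t)$.

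(ii) Let $\Theta'>\Theta(v)$. On some set $\{u<\delta\}$ we have $v^2\le\Theta'u$, and hence $2\xi v-u\le\Theta'\xi^2$. Outside this set, $2\xi v-u<0$ for small $|\xi|$. This proves one inequality. At a point where $v\ne0$, the choice $\xi=u/v$ gives

$$s(\xi)\ge u=\frac{v^2}{u}\,\xi^2=\frac{|v|^3}{u^2}\,|\xi|^3. \tag{2.1}$$

If $\Theta(v)>0$, these values of $\xi$ tend to $0$ along a sequence that realizes $\Theta(v)$. This proves the other inequality.

Statement (iii) follows from Young's inequality, and (iv) follows from (2.1). ∎

We call $v$ *dominated* if $v^2\le Cu$. Our question is therefore whether some dominated smooth $v$ has $\Theta(v)>0$.

## 3. Envelope

Let $p$ be a boundary point of $Z$ that lies in the interior of $T$. We work in a chart containing the closed ball $\bar B_{3r}$ centered at $p$, with $r\le1$. The argument divides according to whether the Łojasiewicz inequality

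$$u(t)\ge c\,\operatorname{dist}(t,Z)^N\qquad(t\in B_r) \tag{3.1}$$

holds for some $c>0$ and $N$. In the first lemma we use the doubling argument of Poláčik, Quittner and Souplet (2007).

LEMMA 3.1. *If (3.1) fails for all $c$ and $N$, then there is a dominated $v\in C_0^\infty(B_{2r})$ with $\Theta(v)\ge1$.*

PROOF. We choose points $b_1,b_2,\dots$ inductively. Since (3.1) fails, there is $a_\nu\in B_r\setminus Z$ such that

$$\frac{u(a_\nu)^{1/\nu}}{1-2^{-1/\nu}}\le\frac12\operatorname{dist}(a_\nu,Z),$$

and such that $u(a_\nu)\le u(b_{\nu-1})/4$ if $\nu>1$.

Start at $t=a_\nu$. If the ball of radius $u(t)^{1/\nu}$ about $t$ contains a point where $u<u(t)/2$, move to that point and repeat. All these balls lie in the closed ball of radius $\frac12\operatorname{dist}(a_\nu,Z)$ about $a_\nu$, on which $u$ has a positive minimum. So the process stops at a point $b_\nu$ with

$$0<u(b_\nu)\le u(a_\nu),\qquad u\ge u(b_\nu)/2\ \text{ on }B(b_\nu,\rho_\nu),\qquad \rho_\nu:=u(b_\nu)^{1/\nu}\le1/2 .$$

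Take a smooth $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$, and put

$$v(t):=\sum_\nu\sqrt{u(b_\nu)}\ \chi\Big(\frac{t-b_\nu}{\rho_\nu}\Big).$$

The $C^k$ norm of the $\nu$th term is at most $C_k\rho_\nu^{\nu/2-k}$, so $v$ is smooth. If $\nu$ is the first index whose term is nonzero at $t$, then $0\le v(t)\le2\sqrt{u(b_\nu)}\le\sqrt{8u(t)}$. Finally, $v(b_\nu)^2\ge u(b_\nu)$ and $u(b_\nu)\to+0$. ∎

The next lemma is a form of a theorem of Thom (1967). We include the short proof.

LEMMA 3.2. *If (3.1) holds, then $Z$ is a submanifold of positive codimension near some point of $Z\cap B_r$.*

PROOF. Consider pairs $(Y,p')$, where $p'\in Z\cap B_r$ and $Y$ is a submanifold that contains all points of $Z$ near $p'$. Suppose that $Z$ does not contain a neighborhood of $p'$ in $Y$. We construct another pair whose dimension is one less.

Make $Y$ flat by a local change of coordinates; this preserves (3.1) near $p'$, with another $c$. Take $t\in Y\setminus Z$ close to $p'$, and a point $z\in Z$ nearest to $t$. The segment from $z$ to $t$ lies in $Y$, and $u(t')\ge c|t'-z|^N$ on it. Hence $u|_Y$ has a zero of finite order in our neighborhood.

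Let $p''$ be a zero of $u|_Y$ of least order $m$ in that neighborhood. Some derivative of $u|_Y$ of order $m-1$ has nonzero gradient at $p''$. It vanishes at all nearby points of $Z$, because $m$ is least. Its zero set and $p''$ form the new pair.

We begin with $(B_r,p)$. The construction applies at least once, since $p$ is a boundary point of $Z$. When it stops, $Z$ coincides locally with $Y$. ∎

In the situation of Lemma 3.2, we have local coordinates $(z,s)\in R^k\times R^{d-k}$, with $k\geq1$, in which

$$Z=\{z=0\},\qquad u(z,s)\ge c|z|^{2N} \tag{3.2}$$

for some positive integer $N$.

LEMMA 3.3. *If (3.2) holds with $k\le2$, then there is a dominated smooth $v$, supported in the coordinate neighborhood, with $\Theta(v)>0$.*

PROOF. Let $\Phi_s$ be the Taylor polynomial of $u(\cdot,s)$ of degree $2N$ at $z=0$. By (3.2), $u/2\le\Phi_s\le2u$ for small $z$, uniformly for small $s$. Thus $\Phi_s$ belongs to the semialgebraic set $\mathcal A$ of all polynomials $\Phi$ of degree at most $2N$ that vanish at $0$ and exceed a positive multiple of $|z|^{2N}$ for small $z\neq0$.

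Every nonnegative analytic germ in at most two variables is a sum of two squares of analytic germs (Bochnak and Risler (1975)). So each $\Phi\in\mathcal A$ admits an analytic germ $h$ with $h^2\le\Phi$ and $\limsup_{z\to0}h^2/\Phi\ge1/2$. The Taylor polynomial $\Psi$ of $h$ of degree $N$ differs from $h$ by $o(\sqrt\Phi)$. Hence, for some $\rho>0$,

$$\deg\Psi\le N,\qquad \Psi^2\le2\Phi\ \text{ for }|z|\le\rho,\qquad \limsup_{z\to0}\Psi^2/\Phi\ge1/2. \tag{3.3}$$

Condition (3.3) is semialgebraic in $(\Phi,\Psi,\rho)$. By semialgebraic selection and stratification (see Bochnak, Coste and Roy (1998)), $\mathcal A$ is a finite union of embedded $C^\infty$ submanifolds, on each of which $(\Psi,\rho)$ can be chosen as a $C^\infty$ function of $\Phi$.

The inverse images of these submanifolds under $s\mapsto\Phi_s$ are finitely many locally closed sets that cover a neighborhood of $0$. So one of them has an interior point $s_0$. Near $s_0$ we obtain $(\Psi_s,\rho_s)$ depending smoothly on $s$. Put $v:=\chi(z,s)\Psi_s(z)$, where $\chi$ is a cut-off function with small support that equals $1$ near $(0,s_0)$. Then (3.3) gives the conclusion. ∎

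THEOREM 3.4. *Assume (1.3). Let $W$ be a connected open subset of the interior of $T$ on which $u$ has a zero but does not vanish identically. Then at least one of the following holds:*

*(a) the constraint forms a two-sided envelope in some direction $y\in C_0^\infty(W)$;*

*(b) near some point of $Z\cap W$, the set $Z$ is a submanifold of codimension at least three.*

PROOF. Since $W$ is connected, it contains a boundary point $p$ of $Z$. Take $\bar B_{3r}\subset W$. If (b) is false, Lemmas 3.1–3.3 give a dominated $v\in C_0^\infty(W)$ with $\Theta(v)>0$. By Lemma 2.1, one of the directions $\pm2v$ satisfies (a). ∎

Taking the whole interior of $T$ as $W$, we obtain the following.

COROLLARY 3.5. *If $d\le2$ and (1.3) holds, then the constraint forms a two-sided envelope in some $C^\infty$ direction.*

The same holds for nonlinear constraints.

COROLLARY 3.6. *Let $d\le2$, let $f(x,t)$ and the vector-valued function $\bar x(t)$ be $C^\infty$, and put $S_f(x):=\max_tf(x(t),t)$. Assume that $u(t):=-f(\bar x(t),t)$ is nonnegative and satisfies (1.3), and that $f_x(\bar x(t),t)\ne0$ on $Z$. Then there is a $C^\infty$ direction $y$, vanishing on $Z$, such that $S_f(\bar x+\xi y)=O(\xi^2)$ and $\overline S_f''(\bar x;y)>0$.*

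PROOF. Choose $W$ so small that $f_x\neq0$ on it. Let $-2v$ be the direction of Theorem 3.4(a), and put $y:=2vf_x^T/|f_x|^2$. Then

$$f(\bar x+\xi y,t)=2\xi v-u+O(\xi^2v^2)=2\xi v-u+O(\xi^2u).$$

Hence $2s(\xi/2)\le S_f(\bar x+\xi y)\le\frac12s(2\xi)$ for small $|\xi|$. ∎

When $d\ge3$, the quadratic order can be lost, but the next theorem limits the loss.

THEOREM 3.7. *Assume (1.3), with $d$ arbitrary. Then there is a two-sided $C^\infty$ direction $y$ such that $S(\bar x+\xi y)$ is not $O(|\xi|^3)$.*

PROOF. By Lemmas 2.1, 3.1 and 3.2, we may assume (3.2). Move the origin to a point of $Z$ in the chart at which the rank of the Hessian of $u$ is largest. Let $N$ be the least positive integer for which (3.2) holds near the origin. The functions $v_j:=\chi z_j^N$ are dominated, where $\chi$ is a cut-off function with small support.

Suppose that $N\ge4$. By minimality, $u=o(|z|^{2N-2})$ along a sequence of points off $Z$ tending to the origin. Along a subsequence, and for some $j$, we have $|v_j|^3/u^2\to\infty$, because $3N\le4N-4$. So Lemma 2.1(iv) applies.

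Suppose that $N\le3$. It suffices to find a sequence of points off $Z$, tending to the origin, on which $u\le C|z|^{2N}$; then $\Theta(v_j)>0$ for some $j$. This is clear for $N=1$.

If $N\ge2$, the Hessian in $z$ is singular at the origin. By the Morse lemma with parameters, we may assume that $z=(z',z'')$, with $z''$ of positive dimension, and that

$$u=|z'|^2+g(z'',s),\qquad g\ge0,\qquad g(0,s)=0,$$

where the Hessian of $g$ vanishes at the origin. The rank is largest there, so the Hessian of $g$ vanishes at every point $(0,s)$. Since $g\ge0$, it follows that $g=g_4(z'',s)+O(|z''|^5)$, where $g_4$ is a nonnegative quartic form in $z''$.

For $N=2$, any line in the $z''$-space provides the sequence. For $N=3$, the form $g_4(\cdot,0)$ is not positive definite, by the minimality of $N$. On a line where it vanishes, $g$ is $O(|z''|^5)$, and hence $O(|z''|^6)$ because $g\ge0$. ∎

## 4. A polynomial that dominates only negligible squares

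THEOREM 4.1. *There are a polynomial $U$ on $R^3$, positive except at the origin where it vanishes, and a number $0<\gamma<1/2$ with the following property. Let $v(t,s)$ be $C^\infty$ near the origin of $R^3\times R^l$, where $l\ge0$. If $v(t,s)^2\le CU(t)$ near the origin, then*

$$|v(t,s)|\le C'U(t)^{1/2+\gamma}$$

*near the origin, for some $C'$.*

The proof occupies this section. We build $U$ on a Newton polyhedron with five triangular faces. The leading part on each face vanishes along a curve. These curves impose enough linear conditions to remove the leading part of any dominated function. We then make $U$ positive on each curve, with an order whose half is not the order of any available monomial.

Imposing linear conditions at zeros is the method of Hilbert (1888), and assembling a polynomial face by face is in the spirit of Viro (1984). Quadratic forms that are semidefinite on each face of a complex are familiar from matrix completion; see Blekherman, Sinn and Velasco (2017).

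**The polyhedron.** Put

$$A_1=(5,0,0),\quad A_2=(0,7,0),\quad A_3=(0,0,3),\quad A_4=(2,1,1),\quad A_5=(1,2,1),$$

and $\mathcal N:=\operatorname{conv}\{A_1,\dots,A_5\}+R^3_+$. The table lists five triangles $F$ with ordered vertices $(V_1,V_2,V_3)$. The last column will be explained below.

| $(V_1,V_2,V_3)$ | $w_F$ | $(w_F\cdot A_1,\dots,w_F\cdot A_5)$ | $\delta_F$ | $\kappa_F$ |
|---|---|---|---|---|
| $(A_3,A_4,A_5)$ | $(2,2,3)$ | $(10,14,9,9,9)$ | $9$ | $(1,1,1)$ |
| $(A_1,A_3,A_4)$ | $(3,4,5)$ | $(15,28,15,15,16)$ | $15$ | $(1,1,1)$ |
| $(A_1,A_4,A_5)$ | $(1,1,2)$ | $(5,7,6,5,5)$ | $5$ | $(1,1,1)$ |
| $(A_2,A_3,A_5)$ | $(8,3,7)$ | $(40,21,21,26,21)$ | $21$ | $(1,2,1)$ |
| $(A_1,A_5,A_2)$ | $(7,5,18)$ | $(35,35,54,37,35)$ | $35$ | $(2,1,-1)$ |

The third column shows that each triangle is a facet of $\mathcal N$. Each of their edges is shared by two of them or lies in a coordinate plane, so there are no other bounded facets. Since $\mathcal N$ meets all three axes, we have

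$$\mathcal N=\{\alpha\ge0\,;\ w_F\cdot\alpha\ge\delta_F\text{ for all }F\}. \tag{4.1}$$

In each row, $(V_1-V_3)\times(V_2-V_3)=\pm w_F$, and $w_F$ is a primitive vector. Hence these two edge vectors form a basis of the lattice $L_F:=\mathbb Z^3\cap w_F^\perp$.

**The quadratic form.** Put

$$q(z):=z_1^2+z_3^2+z_4^2+z_5^2-z_1z_3-z_1z_4-z_1z_5-z_3z_4-z_3z_5-z_4z_5+3z_2(z_2+z_1-z_3).$$

Let $q_F$ be the restriction of $q$ to the three variables that belong to the vertices of $F$. In the first three rows, $q_F$ is half the sum of the squared differences of its variables. In the last two rows it is, respectively,

$$(z_5-z_3/2)^2+3(z_2-z_3/2)^2\qquad\text{and}\qquad(z_5-z_1/2)^2+3(z_2+z_1/2)^2 .$$

So each $q_F$ is positive semidefinite, and its kernel is spanned by $\kappa_F$. We note that the five linear equations given by these vectors,

$$b_3+b_4+b_5=b_1+b_3+b_4=b_1+b_4+b_5=b_2+2b_3+b_5=2b_1+b_5-b_2=0, \tag{4.2}$$

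force $b=0$. Indeed, the first three give $b_1=b_3=b_5$, and the last two add up to $2(b_1+b_3+b_5)=0$.

**The polynomial.** Take the primes $(n_1,n_2,n_3):=(181,191,193)$. Put $n:=n_1n_2n_3$ and $\Lambda:=\prod_in_i^{-1}\mathbb Z$, and write

$$t^{[\alpha]}:=t_1^{n_1\alpha_1}t_2^{n_2\alpha_2}t_3^{n_3\alpha_3}\qquad(\alpha\in\Lambda).$$

The monomials in $t$ are exactly the $t^{[\alpha]}$ with $\alpha\in\Lambda$ and $\alpha\ge0$.

For each $F$, put $g_F^0:=\frac13(2V_1+2V_2-V_3)$. Let $g_F$ be the point of $\Lambda$ with $0<(g_F-g_F^0)_i\le1/n_i$ for $i=1,2,3$. Define

$$\varepsilon_F:=w_F\cdot g_F-\delta_F,\qquad e_F:=2g_F-V_1-V_2+2V_3\in\Lambda .$$

The entries of each $w_F$ add up to at most $30$. Also $e_F\ge\frac13(V_1+V_2+4V_3)\ge0$ componentwise. Therefore

$$0<\varepsilon_F\le\frac{30}{181}<\frac16,\qquad w_F\cdot e_F=2\delta_F+2\varepsilon_F,\qquad w_F\cdot e_G\ge2\delta_F+\frac13\quad(G\ne F). \tag{4.3}$$

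The last inequality holds because some vertex of $G$ is not a vertex of $F$. We now define

$$U_0(t):=q\big(t^{[A_1]},\dots,t^{[A_5]}\big)+\sum_Ft^{[e_F]}. \tag{4.4}$$

LEMMA 4.2. *Let $\alpha\in\Lambda\cap\mathcal N$, and let $F$ be one of the five triangles.*

*(i) If $w_F\cdot\alpha=\delta_F$, then $\alpha$ is a vertex of $F$.*

*(ii) $w_F\cdot\alpha\ne\delta_F+\varepsilon_F$.*

PROOF. The $n_i$ are distinct primes that divide no entry of $w_F$. Hence $\Lambda\cap w_F^\perp=L_F$. In case (i), $\alpha$ is therefore a point of $F$ with integer barycentric coordinates, that is, a vertex.

If (ii) fails, then $\alpha=\beta+(g_F-g_F^0)$ with $\beta\in g_F^0+L_F$. The barycentric coordinates of $\beta$ add up to $1$, and all are congruent to $2/3$ modulo $1$. So one of them, say that of $V_j$, is at most $-1/3$.

Let $\ell\ge0$ be the inequality in (4.1) that defines the other facet through the edge opposite to $V_j$. Then $\ell$ vanishes on that edge, and $\ell(V_j)\ge1$. Hence $\ell(\alpha)\le-1/3+30/181<0$, which contradicts $\alpha\in\mathcal N$. ∎

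We next determine the size of $U_0$. Put $M(t):=\max_j|t^{[A_j]}|$. For real $\alpha\ge0$, $\sigma\ge0$ and $|t|\le1$, formula (4.1) and the definition of $\mathcal N$ give

$$\prod_i|t_i|^{n_i\alpha_i}\le M(t)^{1+\sigma}\quad\text{if }w_F\cdot\alpha\ge(1+\sigma)\delta_F\text{ for all }F. \tag{4.5}$$

When $F$ is fixed, we drop it from $w,\delta,\varepsilon$. We use the dilations

$$\tau\circ\theta:=(\tau^{w_i/n_i}\theta_i)_{i=1,2,3},\qquad\text{so that}\qquad(\tau\circ\theta)^{[\alpha]}=\tau^{w\cdot\alpha}\theta^{[\alpha]} .$$

Put $m_F(\theta):=(\theta^{[V_1]},\theta^{[V_2]},\theta^{[V_3]})$. By (4.3), as $\tau\to+0$ and uniformly for bounded $\theta$,

$$U_0(\tau\circ\theta)=\tau^{2\delta}\big\{q_F(m_F(\theta))+\tau^{2\varepsilon}\theta^{[e_F]}+O(\tau^{1/3})\big\}. \tag{4.6}$$

We call $\theta^*\in(R\setminus\{0\})^3$ a *root* of $F$ if $m_F(\theta^*)$ is proportional to $\kappa_F$. Roots exist, because $V_1-V_3$ and $V_2-V_3$ are part of a basis of $\mathbb Z^3$ and the $n_i$ are odd. The first two entries of $\kappa_F$ have the same sign. So at every root,

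$$\theta^{[e_F]}=\frac{(\theta^{[g_F]})^2(\theta^{[V_3]})^2}{\theta^{[V_1]}\theta^{[V_2]}}>0. \tag{4.7}$$

LEMMA 4.3. *Every sequence of nonzero points $t$ tending to $0$ has a subsequence along which one of the following holds:*

*(a) $U_0\asymp M^2$;*

*(b) for some $F$ we have $t=\tau\circ\theta$, where $\tau\to+0$ and $\theta$ tends to a root $\theta^*$ of $F$, and*

$$M\asymp\tau^\delta,\qquad U_0\asymp\tau^{2\delta}\big(|\theta-\theta^*|^2+\tau^{2\varepsilon}\big).$$

*In particular, $U_0\ge cM^3$ near the origin.*

PROOF. We may assume that $(t^{[A_j]}/M)_j$ converges to some $\omega\ne0$. The points $A_j$ with $\omega_j\ne0$ all belong to one triangle $F$. Otherwise their barycenter would satisfy the five inequalities $w_F\cdot\alpha\geq\delta_F$ strictly, and by (4.5) the geometric mean of the corresponding $|t^{[A_j]}|$ would be $o(M)$.

By (4.3) and (4.5), every $t^{[e_G]}$ is $o(M^2)$. Hence $U_0/M^2\to q(\omega)$, which is a value of $q_F$ and so is nonnegative. If it is positive, we have (a).

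If $q(\omega)=0$, the part of $\omega$ that belongs to $F$ is a nonzero multiple of $\kappa_F$. Define $\tau$ by $\tau^\delta=|t^{[V_3]}|$, and write $t=\tau\circ\theta$. Then $M\asymp\tau^\delta$, and each $|\theta^{[V_j]}|$ has a positive limit. The $V_j$ are linearly independent, so each $|\theta_i|$ has a positive limit as well. After passing to a subsequence, $\theta$ tends to a root $\theta^*$.

The map $m_F$ is a local diffeomorphism at $\theta^*$. The vector $m_F(\theta)-m_F(\theta^*)$ eventually has third entry zero, and $q_F$ is positive definite on such vectors. Since $m_F(\theta^*)$ lies in the kernel of $q_F$, we get $q_F(m_F(\theta))\asymp|\theta-\theta^*|^2$. Now (b) follows from (4.6), (4.7) and $2\varepsilon<1/3$.

In both cases $U_0\ge cM^3$ along the subsequence, which gives the last assertion. ∎

LEMMA 4.4. *If a polynomial $v$ satisfies $v^2\le CU_0$ near the origin, then $|v|\le C'U_0^{1/2+\gamma}$ near the origin, where $\gamma:=1/(105n)$.*

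PROOF. Write $v=\sum c_\alpha t^{[\alpha]}$. By (4.6), $v(\tau\circ\theta)=O(\tau^{\delta_F})$ for every $F$ and every $\theta$. Hence all exponents $\alpha$ with $c_\alpha\neq0$ lie in $\mathcal N$.

At a root $\theta^*$ of $F$, formula (4.6) gives the stronger estimate

$$v(\tau\circ\theta^*)=O(\tau^{\delta+\varepsilon}). \tag{4.8}$$

So the coefficient of $\tau^\delta$ vanishes. By Lemma 4.2(i), this says that $(c_{V_1},c_{V_2},c_{V_3})$ is orthogonal to $\kappa_F$. These five conditions are (4.2) for $b_j=c_{A_j}$, so every $c_{A_j}$ is zero. All weights $w_F\cdot\alpha$ lie in $n^{-1}\mathbb Z$, and therefore

$$w_F\cdot\alpha\ge\delta_F+1/n\quad\text{for all }F,\text{ whenever }c_\alpha\ne0. \tag{4.9}$$

Put $\sigma:=1/(35n)$. We claim that $|v|\le CM^\sigma\sqrt{U_0}$ near the origin. It suffices to check this along the subsequences of Lemma 4.3.

In case (a), the claim follows from (4.5) and (4.9), since $\delta_F\le35$.

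In case (b), (4.9) gives

$$|v(\tau\circ\theta)-v(\tau\circ\theta^*)|\le C\tau^{\delta+1/n}|\theta-\theta^*|.$$

Moreover, $v(\tau\circ\theta^*)$ is a finite sum of powers of $\tau$ with exponents in $n^{-1}\mathbb Z$. By (4.8), no exponent below $\delta+\varepsilon$ occurs. By Lemma 4.2(ii), the exponent $\delta+\varepsilon$ does not occur either. Hence $v(\tau\circ\theta^*)=O(\tau^{\delta+\varepsilon+1/n})$, and

$$|v|\le C\tau^{1/n}\,\tau^\delta\big(|\theta-\theta^*|+\tau^\varepsilon\big)\le CM^\sigma\sqrt{U_0}.$$

This proves the claim. The lemma follows from $M\le CU_0^{1/3}$. ∎

PROOF OF THEOREM 4.1. Since $M$ dominates a power of each coordinate, Lemma 4.3 gives an integer $K>\deg U_0$ such that $U_0\ge c|t|^K$ near the origin. For large $\lambda$, the polynomial

$$U:=U_0+\lambda|t|^{2K}$$

is positive outside the origin, and $U\asymp U_0$ near the origin.

Let $v$ be as in the theorem, and let $v_s$ be the Taylor polynomial of $v(\cdot,s)$ of degree $K-1$. Then $v-v_s=O(|t|^K)=O(U_0)$, uniformly for small $s$. So each $v_s$ belongs to the finite-dimensional linear space of polynomials of degree less than $K$ whose squares are $O(U_0)$ at the origin. Apply Lemma 4.4 to a basis of this space. The coefficients of $v_s$ in that basis are bounded for small $s$, so the resulting estimate is uniform in $s$. ∎

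## 5. Absence of envelope

THEOREM 5.1. *Let $d\ge3$. There are a slack $u$ on $T$ satisfying (1.3) and a number $\eta>0$ such that every two-sided $C^\infty$ direction $y$ satisfies*

$$S(\bar x+\xi y)=O(|\xi|^{2+\eta}).$$

*In particular, no two-sided envelope is formed in a $C^\infty$ direction. The contact set is a submanifold of codimension three. If $T$ is a Euclidean ball, then $u$ can be taken to be a polynomial.*

PROOF. On the ball of radius $2$ in $R^d$, put

$$u(t):=U\big(t_1,\ t_2,\ t_3^2+\dots+t_d^2-1\big).$$

Its zero set $Z$ is a sphere of dimension $d-3$. For a general $T$, place this ball in a chart in the interior, and replace $u$ by $\chi u+1-\chi$. Here $0\le\chi\le1$ is smooth, is supported in the open ball, and equals $1$ near $Z$.

Let $y=-2v$ be two-sided and smooth. Then $v^2\le Cu$ by Lemma 2.1(i). Near each point of $Z$, the three arguments of $U$ are part of a coordinate system. So Theorem 4.1 gives $|v|\le C'u^{1/2+\gamma}$ near each point of $Z$, and hence on $T$ by compactness. Lemma 2.1(iii) now gives the conclusion with $\eta=4\gamma/(1-2\gamma)$. ∎

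Together with Corollary 3.5, this answers the question of Section 1.

COROLLARY 5.2. *Every slack on $T$ satisfying (1.3) admits a two-sided envelope in a $C^\infty$ direction if and only if $\dim T\le2$.*

The following example shows that Theorem 5.1 needs both signs of $\xi$.

EXAMPLE 5.3. Let $T$ be the unit ball of $R^3$ and $u=U$. The lowest homogeneous part of $U$ has a degree $2m\ge6$. After a rotation, we may assume that it is positive at $(1,0,0)$. Put

$$v:=\chi(t)\,(t_1^m-t_2^2-t_3^2),$$

where $\chi\ge0$ is a cut-off function with small support. On $\{v>0\}$ we have $t_2^2+t_3^2<|t_1|^m$, so $U\asymp t_1^{2m}$ and $v\le C\sqrt U$ there. On the positive $t_1$-axis near the origin, $v\asymp\sqrt U$. Hence $0<\overline S''(\bar x;y)<\infty$ for $y=-2v$. By Theorem 4.1 and Lemma 2.1, the opposite direction has $\overline S''(\bar x;-y)=+\infty$. The same is true of every smooth direction with $S'(\bar x;\pm y)=0$ and $0<\overline S''(\bar x;y)<\infty$.

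Two points remain open. Theorem 3.4 concerns the upper derivative; we do not know whether, for $d=2$, a two-sided smooth direction can always reproduce the exact parabola (1.2) for small $\xi\ge0$. For $d\ge3$, Theorems 3.7 and 5.1 place the worst order of a two-sided smooth direction in the interval $(2,3]$, and we have not determined its value.
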